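# Capacity of Feedback Systems with Saturating Analogue Transmitters

Claude

*Autonomous unpublished manuscript*

*Abstract*–A Gaussian sample is sent over a Gaussian channel by a subtractor and a saturating amplifier. In every cycle the receiver sets the offset and the gain through noiseless feedback, and the modulator has no internal noise. We study the largest rate at which the sample can be resolved with failure probability tending to zero, over-modulation included. For every S-shaped amplifier characteristic (bounded unimodal derivative), this rate equals the capacity of the peak-limited channel if and only if the ratio $A$ of peak amplitude to noise standard deviation is at most $1.6659\ldots$. As $A\to\infty$, the loss against capacity converges to the relative entropy of the best-fitting Gaussian density with respect to the normalized derivative of the characteristic. The limit is zero only for the error function. For the ideal limiter the loss is unbounded, and the largest rate is $\ln A-\frac12\ln(2\ln\ln A)+o(1)$ nats per cycle. Precoding the input of this limiter gains at most $1+o(1)$ bits per cycle.

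*Index Terms*— Feedback systems, analogue transmission, over-modulation, amplitude constraint, information limits.

## I. INTRODUCTION

A basic question of communication theory is how simple a transmitter can be while working at channel capacity. Under an average power constraint and with noiseless feedback, a subtractor and a linear amplifier suffice [3], [4]. A real amplifier saturates. Its channel is then peak-limited, and the relevant capacity is that of Smith [5].

Platonov [1] studied a system in which the receiver adjusts the offset and gain of an ideal limiter. He bounded the probability of over-modulation in each cycle by a design parameter $\mu$, and then treated the modulator as linear. The resulting rate is $\frac12\ln(1+A^2/\alpha^2)$ nats per cycle, where the saturation factor $\alpha$ is determined by $\mu$. In $n$ cycles, however, about a fraction $n\mu$ of the samples is corrupted [2]. This analysis therefore leaves a question: **what rate can such a transmitter sustain when the probability of failure must vanish, and how does it depend on the shape of the amplifier?**

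We allow both controls to depend on all past observations. Let $C_g(A)$ be the largest reliable rate for a Gaussian sample and an S-shaped characteristic $g$, and let $C(A)$ be Smith's capacity. With noiseless feedback and a noiseless modulator, we prove the following.

1. $C_g(A)=C(A)$ if and only if $A\le A_1=1.6659\ldots$, whatever the characteristic.
2. As $A\to\infty$, $C(A)-C_g(A)$ tends to $\inf_{a,b}D(\mathcal N(b,a^2)\,\|\,g'/2)$.
3. If $g$ reaches both saturation levels, the loss is $\frac12\ln\ln\ln A$ plus an explicit constant plus $o(1)$. At high signal-to-noise ratio (SNR) the ideal limiter is worse than every other odd S-shaped characteristic.
4. For the ideal limiter, no one-time encoding of a message into the held voltage removes the triple logarithm.

The closest general result is posterior matching [9], which extends Horstein's scheme [10]. It uses a new nonlinear map in each cycle, chosen from an unrestricted family. Here the nonlinearity is fixed and only two numbers can be adjusted. For a single observation with small noise, Nadal and Parga [13] expressed the information loss of a nonlinearity as a relative entropy between the input density and its derivative. Result 2 has the same form, but concerns arbitrarily long adaptive strategies, which can reshape the posterior density. Most of the work lies in showing that such reshaping does not help. Result 3 contrasts with the optimality of the limiter for the signal-to-noise-and-distortion ratio [14].

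Several tools are borrowed. The attainability half of Result 1 uses the bisection arguments of [11], [12]. Our algorithm reacts to overload by zooming out, as adaptive quantizers do [15], [16]. The upper bounds use the slice representation of a density [17] and the dual bound on mutual information [18].

Section II describes the system. Section III determines when capacity is attained. Section IV gives an algorithm and an upper bound for high SNR, and Section V evaluates them. Section VI contains concluding remarks.

## II. FUNCTIONING AND FORMAL DESCRIPTION OF THE SYSTEM

A sample $x\sim\mathcal N(0,1)$ is held at the transmitter input. In cycle $k$ the receiver observes
$$y_k=u_k+\xi_k,\qquad u_k=A\,g\big(M_k(x-B_k)\big),\tag{1}$$
where the $\xi_k$ are independent $\mathcal N(0,1)$ noises. A *strategy* chooses $M_k>0$ and $B_k$ as functions of $y_1^{k-1}$ and of the receiver's own random numbers. Logarithms are natural, $Z$ denotes a standard Gaussian variable, and $\phi$ is its density.

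*Definition:* a characteristic $g$ is *S-shaped* if $g(t)=-1+\int_{-\infty}^t g'$, where $g'\ge0$ is bounded and unimodal and $\int g'=2$.

Such a function is continuous, and strictly increasing where $|g|<1$. Examples are $\tanh t$, $\operatorname{erf}t$, and the *ideal limiter* $\max(-1,\min(1,t))$ of [1]. All characteristics below are S-shaped. An increasing affine change of the argument of $g$ is absorbed by the controls.

*Definition:* $C_g(A)$ is the supremum of the rates $R$ for which there are $n$-cycle strategies and estimates $\hat x_n$ with
$$\Pr\{|x-\hat x_n|\le e^{-nR}\}\to1\qquad(n\to\infty).\tag{2}$$

We also define
$$\overline C_g(A)=\limsup_{n\to\infty}\frac1n\sup I(x;y_1^n),\tag{3}$$
where the supremum is over deterministic strategies and *all* distributions of $x$. By Fano's inequality, $\overline C_g$ bounds the rate of any system in which a message is first encoded into the held voltage.

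If $\hat x_n$ were independent of the Gaussian sample, the event in (2) would have probability at most $e^{-nR}$. Data processing therefore shows that (2) requires
$$I(x;y_1^n)\ge nR-o(n).\tag{4}$$
Here we condition on the receiver's random numbers, so upper bounds need only treat deterministic strategies. It follows that $C_g\le\overline C_g\le C$, where $C(A)=\max_{|u|\le A}I(u;u+Z)$.

We use three known facts.

- The information $I(u;u+Z)$ is weakly continuous in the law of $u$ on $[-A,A]$. Its maximizer $P^*$ is unique, symmetric and finitely supported, and has atoms at $\pm A$ [5].
- $P^*$ is supported on $\{-A,A\}$ if and only if $A\le A_1=1.6659\ldots$ ([7, Theorem 2]; see also [6]).
- As $A\to\infty$ (see [8]),
$$C(A)=\ln\frac{2A}{\sqrt{2\pi e}}+o(1).\tag{5}$$

*Remark:* model (1) omits the modulator and feedback noise of [1]. If that noise is revealed to the receiver, it becomes part of the offset. Hence all our upper bounds remain valid in its presence.

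## III. ATTAINABILITY OF THE CHANNEL CAPACITY

For $A\le A_1$ the optimal input is binary. A very large gain turns the amplifier into a comparator, and bisection attains $C(A)$. The proof is in Appendix A.

Now let $A>A_1$. Then $P^*$ has an atom $u^*\in(-A,A)$. Its quantile function $q^*$ equals $u^*$ on an interval $(p_1,p_2)$ with $0<p_1<p_2<1$, and differs from $u^*$ outside $[p_1,p_2]$.

Let $I_2$ be the supremum of $I(x;y_1,y_2)$ over all distributions of $x$ and all strategies. The chain rule gives $\overline C_g\le I_2/2$. We show that $I_2<2C$.

Suppose instead that a sequence of distributions and strategies, indexed by $m$, has $I(x;y_1,y_2)\to2C$. Write $x=q_m(w)$, with $w$ uniform on $(0,1)$ and $q_m$ nondecreasing. Both $u_1$ and, for fixed $y_1$, $u_2$ are nondecreasing functions of $w$.

Each cycle contributes at most $C$, so $I(x;y_1)\to C$. By continuity and uniqueness of the maximizer, the law of $u_1$ tends to $P^*$. Thus $u_1\to q^*(w)$ almost everywhere. The distribution function of $w$ given $y_1=y$ therefore tends to
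$$F_y(w)=\frac{\int_0^w\phi(y-q^*(s))\,ds}{\int_0^1\phi(y-q^*(s))\,ds}.$$

The nonnegative quantity $C-I(x;y_2\mid y_1=y)$ tends to zero in mean, and the density of $y_1$ is at least $\phi(|y|+A)$. Along a subsequence, this quantity therefore tends to zero for almost every $y$. For such $y$ the conditional law of $u_2$ tends to $P^*$. By monotonicity, $u_2\to q^*(F_y(w))$ whenever $q^*$ is continuous at $F_y(w)$.

Put $J_y=F_y^{-1}((p_1,p_2))$. For $w\in J_y$, the amplifier input $M_2(q_m(w)-B_2)$ converges to the single point $g^{-1}(u^*/A)$. For $w$ outside the closure $\overline J_y$, it stays away from that point. Consequently
$$\frac{q_m(w)-q_m(w')}{q_m(w)-q_m(w'')}\to0\qquad(w,w'\in J_y,\quad w''\notin\overline J_y).\tag{6}$$

For $y<y'$, the function $e^{(y'-y)q^*}$ is nondecreasing and nonconstant. Hence $F_{y'}<F_y$ on $(0,1)$, and both ends of $J_y$ increase strictly and continuously with $y$. Choose nearby $y<y'$ for which (6) holds, and points
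$$w_1\in J_y\setminus\overline J_{y'},\qquad w_2\in J_y\cap J_{y'},\qquad w_3\in J_{y'}\setminus\overline J_y .$$
By (6) for $y$, the ratio of $q_m(w_2)-q_m(w_1)$ to $q_m(w_3)-q_m(w_2)$ tends to zero. By (6) for $y'$, so does its reciprocal. This contradiction proves the following.

**Theorem 1.** *For every S-shaped $g$, we have $C_g(A)=C(A)$ if $A\le A_1$, and $C_g(A)\le\overline C_g(A)<C(A)$ if $A>A_1$.*

## IV. OPTIMIZATION OF THE SYSTEM AT HIGH SNR

In this section $A$ is large, and
$$T=\sqrt{\ln A},\qquad \varepsilon=A^{-1/5}.$$
Then $\Pr\{|Z|>T\}\le A^{-1/2}$. Let $\phi_T$ be the density of $Z$ conditioned on $|Z|\le T$.

For $a>0$ and real $b$, put
$$u(z)=Ag(az+b),\qquad \lambda(z)=ag'(az+b),\qquad \Psi_\eta(a,b)=E\ln\max\{\lambda(Z),\eta\}.\tag{7}$$
Thus $u'=A\lambda$, $\int\lambda=2$ and $E\lambda(Z)<1$. All $O$- and $o$-terms refer to $A\to\infty$ and are uniform in $a$, $b$ and $n$.

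### A. Nearly linear segments of the characteristic

Since $\lambda$ is unimodal, the *weak set* $W=\{|z|\le T:\lambda(z)<\varepsilon\}$ consists of at most two intervals. The set $\{\lambda>1/\varepsilon\}$ has length at most $2\varepsilon$.

Cut the rest of $[-T,T]$ at zero, at the mode of $\lambda$, and wherever $\ln\lambda$ or $\ln\phi$ crosses a multiple of $\varepsilon$. This gives $O(\varepsilon^{-1}\ln A)\le\varepsilon^{-2}$ open intervals, called *segments*. On each segment, $\ln\lambda$ and $\ln\phi$ vary by at most $\varepsilon$.

For a segment $I$, let
$$\kappa_I=A\sup_I\lambda\in[A^{4/5},A^{6/5}].$$
Let $I'$ and $I''$ consist of the points of $I$ at distance more than $\varepsilon^3$ and $2\varepsilon^3$, respectively, from its ends. Put $\mathcal G=\bigcup_I I''$. Then
$$\Pr\{Z\notin W\cup\mathcal G\}=O(\varepsilon).\tag{8}$$
Over a distance $\varepsilon^3$ inside a segment, $u$ changes by at least $A\varepsilon^4=A^{1/5}>T$.

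### B. Algorithm with recovery from over-modulation

Fix $(a,b)$. The receiver stores an estimate $c_k$ and a scale $s_k$, starting from $c_1=0$, $s_1=1$. It sets
$$M_k=a/s_k,\qquad B_k=c_k-bs_k/a .$$
With the normalized error $z_k=(x-c_k)/s_k$, this gives $y_k=u(z_k)+\xi_k$. There are two update rules.

*1. Acceptance.* If $y_k\in u(I')$ for some segment $I$, set
$$c_{k+1}=c_k+s_k\,u^{-1}(y_k),\qquad s_{k+1}=s_k/\kappa_I .$$

*2. Rejection.* Otherwise, draw an independent $\zeta_k$ with density $\phi_T$ and set
$$s_{k+1}=As_k,\qquad c_{k+1}=c_k+s_{k+1}\zeta_k .$$

The random shift makes the normalized error nearly Gaussian again after a rejection.

We analyze the algorithm for a fixed $x$. Call cycle $k$ *regular* if $|\xi_k|\le T$.

If a regular cycle is accepted with segment $I$, then $z_k\in I$ and
$$z_{k+1}=\kappa_I\big[z_k-u^{-1}(u(z_k)+\xi_k)\big].$$
As a function of $-\xi_k$, this vanishes at zero and has derivative in $[1,e^\varepsilon]$. Hence $|z_{k+1}|\le2T$. Given the past, the density of $z_{k+1}$ restricted to this event is at most $(1+\delta)\phi$, where $\delta=O(\varepsilon T^2)$.

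After a rejection, $z_{k+1}=z_k/A-\zeta_k$. Its density is also at most $(1+\delta)\phi$, provided $|z_k|\le\sqrt A$. With $\theta=\Pr\{Z\notin\mathcal G\}$, we obtain
$$\Pr\{z_{k+1}\notin\mathcal G\mid\text{past}\}\le3\theta+A^{-1/2}\qquad\text{if }|z_k|\le\sqrt A.\tag{9}$$

To control large errors, let $N_k$ be the least integer $N\ge0$ with $|z_k|\le A^{(N+1)/2}$. A regular cycle gives $|z_{k+1}|\le\max\{2T,|z_k|/A+T\}$, so $N_{k+1}\le\max\{N_k-1,0\}$. Any cycle gives $|z_{k+1}|\le A^{6/5}(|z_k|+T)$, so $N_{k+1}\le N_k+3$. Therefore
$$N_{n+1}+\#\{k\le n:N_k>0\}\le N_1+4\,\#\{\text{irregular cycles }k\le n\}.\tag{10}$$
Irregular cycles have frequency at most $A^{-1/2}$ almost surely. By (9), (10) and the strong law for bounded martingale differences, the upper frequency of $\{z_k\notin\mathcal G\}$ is almost surely at most $3\theta+5A^{-1/2}$.

Put $\rho(z)=\ln(A\lambda(z))$ on $\mathcal G$ and $\rho=0$ elsewhere, so that $0\le\rho\le1.2\ln A$. A regular cycle with $z_k\in\mathcal G$ is always accepted, with the segment containing $z_k$. This has two consequences. First,
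$$\ln\frac{s_k}{s_{k+1}}\ge\rho(z_k)-\mathbf 1\{z_k\notin\mathcal G\}\ln A-3\cdot\mathbf 1\{|\xi_k|>T\}\ln A .$$
Second, when $z_k\in\mathcal G$, the conditional law of $z_{k+1}$ is within total variation $O(\varepsilon T^2)$ of $\phi$. Hence
$$E[\rho(z_{k+1})\mid\text{past}]\ge E\rho(Z)-o(1)-1.2\cdot\mathbf 1\{z_k\notin\mathcal G\}\ln A .$$

We apply the martingale strong law again, and use (10) together with $|x-c_{n+1}|\le s_{n+1}A^{(N_{n+1}+1)/2}$. Almost surely,
$$\liminf_{n\to\infty}\frac1n\ln\frac1{|x-c_{n+1}|}\ge E\rho(Z)-7\theta\ln A-o(1).$$

Let $p_0=\Pr\{\lambda(Z)<\varepsilon\}$. By (8), $\theta\le p_0+O(\varepsilon)$. The set $\{\lambda\ge\varepsilon\}\setminus\mathcal G$ has Gaussian probability $O(\varepsilon)$. By Jensen's inequality and $E\lambda(Z)<1$, it contributes $o(1)$ to the integral of $\ln(A\lambda)$. Thus $E\rho(Z)\ge(1-p_0)\ln A+\Psi_\varepsilon(a,b)-o(1)$.

*Intermediate conclusion:* for all $a>0$ and $b$,
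$$C_g(A)\ge\ln A+\Psi_\varepsilon(a,b)-8\Pr\{\lambda(Z)<\varepsilon\}\ln A-o(1).\tag{11}$$

### C. Upper bound for arbitrary controls

An arbitrary strategy can produce very irregular posterior densities. We give the receiver side information that leaves only two posterior shapes, truncated Gaussian and uniform, and show that this information costs little.

For a sample with density $p$, define
$$V_n(p)=\sup\,[-h(x\mid y_1^n)],$$
where $h$ is differential entropy and the supremum is over $n$-cycle strategies. This quantity lies between $-h(p)$ and $-h(p)+nC$. Replacing $x$ by $c+sx$ with $s>0$ subtracts $\ln s$ from it, because the controls absorb affine maps. Write $G_n=V_n(\phi_T)$, and let $U_n$ be the value for the uniform density on $[0,1]$.

*Splitting and slicing.* Suppose the joint density $f(x,y)$ of the sample and the first observation is a sum of nonnegative parts. We may draw a label with probabilities proportional to these parts and reveal it. This cannot decrease $-h(x\mid y_1^{n+1})$.

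For a part $f_*$, we may further draw a level $t$ uniformly from $(0,f_*(x,y))$. We reveal $t$ and the interval $K$ of $\{f_*(\cdot,y)>t\}$ that contains $x$. The sample is then uniform on $K$, so the remaining $n$ cycles yield at most $U_n-\ln|K|$.

The joint density of $(y,t,K)$ on this part is $|K|$. The integral of $1/|K|$ over the part thus equals the number of intervals, integrated over $t$ and $y$. By the coarea formula, this is half of
$$\tau(f_*)=\int\mathrm{TV}f_*(\cdot,y)\,dy,$$
where TV is total variation in $x$. By Jensen's inequality, a sliced part of mass $m$ contributes at most
$$m\,[U_n+\ln(\tau(f_*)/m)].\tag{12}$$
The same construction applies before any observation, with $\tau=\mathrm{TV}$. In particular, $V_n(\phi)\le U_n$, since $\mathrm{TV}\phi<1$.

*Comparison of the two shapes.* Split the uniform density on $[-T,T]$ into $\phi_T/T$ and a remainder. The remainder is nonnegative, with mass $1-1/T\ge1/2$ and variation at most $2/T$. By (12),
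$$U_n-\ln2T\le\frac{G_n}T+\Big(1-\frac1T\Big)\Big(U_n+\ln\frac4T\Big).$$
Rearranging gives
$$U_n\le G_n+T\ln8+\ln(T/4)\le G_n+4T.\tag{13}$$

*One cycle.* Let $x$ have density $\phi_T$, with corresponding probability $P_T$. Any first control has the form $u(x)$ of (7), so $f(x,y)=\phi_T(x)\phi(y-u(x))$. We split $f=f_0+f_1+f_2$.

The first part is $f_0=f\,\mathbf 1_W(x)$, of mass $p=P_T(W)$.

For the second, let $\phi_I=\inf_I\phi_T$. For $y\in u(I')$ and $c=u^{-1}(y)$, put
$$f_1(x,y)=\phi_I\,\phi(\kappa_I(x-c))\,\mathbf 1\{|x-c|\le T/\kappa_I\},$$
and put $f_1=0$ for all other $y$. Since $T/\kappa_I\le\varepsilon^3$, this function is supported on $x\in I$. There $|u(x)-y|\le\kappa_I|x-c|$, so $f_1\le f$.

On this part, the posterior is exactly a translate of $\phi_T$ scaled by $1/\kappa_I$. The mass $m_I$ belonging to segment $I$ satisfies
$$e^{-2\varepsilon}(1-A^{-1/2})P_T(I')\le m_I\le P_T(I).$$
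By (8), the nonnegative remainder $f_2$ has mass $m_2=O(\varepsilon)$.

For $\psi\ge0$, the product rule and $\int|\phi'|<1$ give
$$\tau\big(\psi(x)\phi(y-u(x))\big)\le\mathrm{TV}\psi+\int\psi u' .$$
Hence $\tau(f)\le1+A$ and $\tau(f_0)\le2+A\varepsilon\le2A\varepsilon$. The function $f_1(\cdot,y)$ is unimodal and lies below $f(\cdot,y)$, so $\tau(f_1)\le\tau(f)$. It follows that $\tau(f_2)\le3A$.

Slice $f_0$ and $f_2$. By (12) and (13), every $(n+1)$-cycle strategy with this first control satisfies
$$-h(x\mid y_1^{n+1})\le G_n+\sum_Im_I\ln\kappa_I+p\Big(4T+\ln\frac{2A\varepsilon}p\Big)+m_2\Big(4T+\ln\frac{3A}{m_2}\Big).\tag{14}$$

The last term is $o(1)$. We have $p\ln(1/p)\le pT+e^{-T}$ and $5T+\ln2\le\frac12\ln(1/\varepsilon)$. Thus the term containing $p$ is at most $p\ln(A\sqrt\varepsilon)+o(1)$. On each segment, $0\le\ln\kappa_I\le\ln(A\lambda)+\varepsilon$. Therefore
$$-h(x\mid y_1^{n+1})\le G_n+\int\phi_T\ln\big(A\max\{\lambda,\sqrt\varepsilon\}\big)+o(1).$$
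The logarithm is nonnegative, and its mean under $\phi$ is at most $\ln2A$. Replacing $\phi_T$ by $\phi$ therefore costs only $o(1)$, and
$$G_{n+1}\le G_n+\ln A+\sup_{a,b}\Psi_{\sqrt\varepsilon}(a,b)+o(1).$$
For the Gaussian sample, $I(x;y_1^n)\le h(\phi)+U_n\le h(\phi)+G_n+4T$. We iterate the recursion and apply (4).

*Intermediate conclusion:*
$$C_g(A)\le\ln A+\sup_{a,b}\Psi_{\sqrt\varepsilon}(a,b)+o(1).\tag{15}$$

## V. EFFICIENCY OF AMPLIFIER CHARACTERISTICS

### A. Limiting loss of a general characteristic

Define
$$\Delta(g)=\inf_{a>0,\;b}D\big(\mathcal N(b,a^2)\,\big\|\,g'/2\big)\in[0,\infty].$$
A change of variables gives
$$\Psi_0(a,b)=\ln\frac2{\sqrt{2\pi e}}-D\big(\mathcal N(b,a^2)\,\big\|\,g'/2\big).\tag{16}$$

If $\Psi_0(a,b)$ is finite, then
$$\Pr\{\lambda(Z)<\varepsilon\}\ln A\le5\,E[-\ln\lambda(Z);\ \lambda(Z)<\varepsilon]\to0.$$
So (11) gives $\liminf(C_g(A)-\ln A)\ge\sup\Psi_0$.

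To match this with (15), we show that $\sup\Psi_\eta$ decreases to $\sup\Psi_0$ as $\eta\downarrow0$. For $\eta>0$ the function $\Psi_\eta$ is continuous, since $\lambda$ depends continuously on $(a,b)$ in $L^1$.

Let $(a,b)$ leave every compact subset of $(0,\infty)\times\mathbb R$. We claim that $\lambda(Z)\to0$ in probability. This is clear if $a\to0$. Otherwise, along subsequences, $|aZ+b|\to\infty$ in probability, while for each $L$
$$E[\lambda(Z);\ |aZ+b|>L]\le\int_{|t|>L}g'(t)\,dt .$$
This proves the claim. Since $E\lambda(Z)<1$, uniform integrability gives $\Psi_\eta\to\ln\eta$.

Now take any real $c<\lim_{\eta\downarrow0}\sup\Psi_\eta$. For $\eta<e^c$, the sets $\{\Psi_\eta\ge c\}$ are nonempty, compact and nested. At a common point, $\Psi_0\ge c$ by monotone convergence, as required.

The same compactness shows that a finite $\Delta(g)$ is attained. Using (5) and (16), we obtain the following.

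**Theorem 2.** *For every S-shaped $g$,*
$$\lim_{A\to\infty}\,[C(A)-C_g(A)]=\Delta(g).$$
*The limit is zero if and only if $g(t)=\operatorname{erf}((t-t_0)/s)$ for some $t_0$ and $s>0$.*

*Remark:* the Gaussian law in $\Delta(g)$ comes from the channel noise. The proof applies unchanged to any sample with finite variance and a density of bounded variation. For $g=\tanh$, the loss $\Delta(g)$ is finite; a rough numerical evaluation gives about $0.01$ nat.

### B. Characteristics that reach saturation

Suppose $g$ reaches both levels $\pm1$. Normalize its argument so that $\{|g|<1\}=(-1,1)$, and put
$$K_g=\operatorname*{ess\,sup}_{|t|<1}\,(1-|t|)g'(t),\qquad \alpha=\sqrt{2\ln\ln A}.$$
Then $\Pr\{|Z|>\alpha\}\ln A\to0$. Fix $0<\gamma<1$.

For the lower bound, choose a continuity point $b\in(-1,1)$ of $g'$ and set $a=\gamma(1-|b|)/\alpha$. For $|z|\le\alpha$, the point $az+b$ stays in a fixed compact subinterval of $(-1,1)$, on which $g'$ is bounded below. The penalty in (11) therefore vanishes. By bounded convergence, $\Psi_\varepsilon=\ln a+\ln g'(b)+o(1)$. Hence
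$$C_g(A)\ge\ln\frac{\gamma(1-|b|)g'(b)A}{\alpha}-o(1).\tag{17}$$

For the upper bound, consider any $(a,b)$ and write $d=1-|b|$.

If $d\le\gamma\alpha a$, then $\Pr\{\lambda(Z)=0\}\ge\Pr\{Z>\gamma\alpha\}\ge(\ln A)^{-\gamma}$ for large $A$. Consequently
$$\Psi_{\sqrt\varepsilon}\le1-\tfrac1{10}(\ln A)^{1-\gamma},$$
which is eventually below $\ln(K_g/\alpha)$.

If $d>\gamma\alpha a$, then $1-|az+b|\ge d(1-o(1))$ for $|z|\le\sqrt\alpha$. On this range, $\lambda\le(1+o(1))K_g/(\gamma\alpha)$ almost everywhere. For all $z$ we have $\lambda\le\sup g'/(\gamma\alpha)$. Thus
$$\Psi_{\sqrt\varepsilon}\le\ln\frac{K_g}{\gamma\alpha}+o(1).$$

We insert these estimates into (15), optimize $b$ in (17), and let $\gamma\uparrow1$.

**Theorem 3.** *If $g$ is S-shaped and $\{|g|<1\}=(-1,1)$, then as $A\to\infty$,*
$$C_g(A)=\ln\frac{K_gA}{\sqrt{2\ln\ln A}}+o(1).\tag{18}$$
*For the ideal limiter $K_g=1$, and*
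$$C(A)-C_g(A)=\frac12\ln\Big(\frac4{\pi e}\ln\ln A\Big)+o(1).$$

*Remark:* up to $o(1)$, the limiter's rate is the expression $\frac12\ln(1+A^2/\alpha^2)$ of [1], with its free parameter fixed at $\alpha=\sqrt{2\ln\ln A}$. This corresponds to $\mu=(\ln A)^{-1+o(1)}$. Our algorithm attains the rate using gains that react to the observations.

Now let $g$ be any odd S-shaped characteristic, and let $t_*=\sup\{t:g'(t)>0\}\le\infty$. Since $g'$ is nonincreasing on $(0,\infty)$ and has integral 1 there, $t_*g'(0+)>1$ unless $g$ is a rescaled ideal limiter. For any $t_1\in(0,t_*)$, the proof of (17) with $b=0$ and $a=t_1/\alpha$ gives
$$C_g(A)\ge\ln\frac{t_1g'(0+)A}{\alpha}-o(1).$$

*Intermediate conclusion:* every odd S-shaped characteristic other than a rescaled ideal limiter exceeds the limiter's rate by at least a positive constant, for all sufficiently large $A$.

### C. Precoding at the input of the ideal limiter

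A specially designed constellation might avoid the Gaussian tails responsible for (18). We now bound what it can gain. Let $g$ be the ideal limiter, and let $x$ have an arbitrary distribution.

Fix $0<\gamma<1$. Divide $(-A,A)$ into $N=\lceil2A/(\gamma^2\alpha)\rceil$ equal cells, each of length at most $\gamma^2\alpha$. Add the two *saturated cells* $\{-A\}$ and $\{A\}$. Let $j_k$ be the cell containing $u_k$, with an arbitrary control in cycle $n+1$. Then
$$I(x;y_1^n)\le\ln(N+2)+\sum_{k=1}^nI(x;y_k,j_{k+1}\mid y_1^{k-1},j_1^k).\tag{19}$$
We show that each term is at most $\ln N+o(1)$, uniformly in the conditioning.

If $j_k$ is saturated, then $y_k$ carries no information and the term is at most $\ln(N+2)$. Otherwise $u=u_k$ is an affine function of $x$ and lies in a known cell. Write $y=y_k$ and $j=j_{k+1}$. For each $y$, the next cycle is unsaturated on an interval of values of $u$, which we call the *window*. The unsaturated cells $j$ divide the window into $N$ equal parts.

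Choose quantiles $l\le r$ with
$$\Pr\{u<l\},\ \Pr\{u>r\}\le\frac1\alpha\le\Pr\{u\le l\},\ \Pr\{u\ge r\}.$$
Call $y$ *wide* if its window has length at least $r-l$. Call $y$ *near* if it is within $\gamma\alpha$ of every point of the known cell. The probability that $y$ is not near is at most $\Pr\{|Z|>\gamma(1-\gamma)\alpha\}\le1/\alpha$.

Let $\nu$ be the probability that $y$ is near but not wide, and let $\sigma$ be the probability that $j$ is saturated. If $y$ is not wide, at least one of the sets $\{u\le l\}$, $\{u\ge r\}$ lies wholly outside the window. If $y$ is near, then $\phi(y-u)\ge\phi(0)(\ln A)^{-\gamma^2}$ throughout the cell. The density of $y$ is at most $\phi(0)$, so
$$\sigma\ge\nu\,\alpha^{-1}(\ln A)^{-\gamma^2}.\tag{20}$$

Let $L(y)$ be the supremum of $\phi(y-u)$ over the known cell. Then $\int L\le1+\alpha$. For wide $y$, let $L_1(y,j)$ be the supremum over those $u\in[l,r]$ that lead to cell $j$. Set $L_1=0$ if there are no such $u$, or if $y$ is not wide.

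For wide $y$, the cells cut $[l,r]$ into consecutive intervals. All except the first and the last have length at least $(r-l)/N$. Consider the interval where $\phi(y-\cdot)$ is largest, together with its two neighbours. On these three, the supremum is at most $L(y)$. On every other interval, it is at most the average over the neighbouring interval nearer to the maximum. Therefore
$$\sum_jL_1(y,j)\le\frac N{r-l}\int_l^r\phi(y-u)\,du+3L(y),$$
where the first term is omitted if $r=l$. It follows that
$$Q(y,j)=L_1(y,j)+\frac{L(y)}{\alpha^2}+\frac{NL(y)}{\alpha^2}\mathbf 1\{j\text{ saturated}\}$$
has total mass at most $N(1+o(1))$. Using the normalized $Q$ as a reference output distribution gives
$$I(u;y,j)\le\ln N+o(1)+E\ln\frac{\phi(y-u)}{Q(y,j)} .$$

The ratio inside the logarithm is always at most $\alpha^2$. It is at most 1 if $y$ is wide and $u\in[l,r]$. It is at most $\alpha^2/N$ if $j$ is saturated. The expectation is therefore at most
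$$\Big(\nu+\frac3\alpha\Big)\ln\alpha^2-\sigma\ln\frac N{\alpha^2}.$$
By (20), the negative term outweighs $\nu\ln\alpha^2$ for large $A$, so the expectation is at most $o(1)$. We substitute into (19) and let $\gamma\uparrow1$. The lower bound below comes from Theorem 3.

**Theorem 4.** *For the ideal limiter, as $A\to\infty$,*
$$\ln\frac A{\sqrt{2\ln\ln A}}-o(1)\ \le\ \overline C_g(A)\ \le\ \ln\frac{2A}{\sqrt{2\ln\ln A}}+o(1).$$

## VI. CONCLUDING REMARKS

With noiseless feedback, a subtractor and an S-shaped amplifier attain the capacity of the peak-limited channel exactly up to a peak SNR of about 4.4 dB. Above this point the loss is always positive. At high SNR it is governed by how well the derivative of the characteristic fits the noise density. For this system, linearizing an odd amplifier up to its saturation level lowers the high-SNR rate, while an error-function characteristic makes the loss vanish.

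The criterion throughout is resolution with high probability, and we make no claim about the optimal mean square error. The remainders in Theorems 3 and 4 may decay very slowly, so these formulas are not numerical estimates for practical SNR. The exact value of $C_g(A)$ at finite $A>A_1$ remains open, as does whether precoding gains any part of the bit allowed by Theorem 4.

## Appendix A

We show that $C_g(A)\ge C_b$, where $C_b$ is the information of the equiprobable input $\pm A$. For $A\le A_1$, this gives $C_g(A)=C(A)$. The argument follows [11], [12].

Fix $0<R<C_b$, and divide $[-n,n]$ into $N=\lceil2ne^{nR}\rceil$ equal bins. The sample lies in this interval with probability tending to one. Suppose first that the transmitter sends $A\operatorname{sign}(x-B_k)$, where $B_k$ is an endpoint of a bin.

The receiver keeps weights $\pi_i$, initially $1/N$, and updates them by Bayes' rule. Let $j$ satisfy $\sum_{i<j}\pi_i<\frac12\le\sum_{i\le j}\pi_i$. The receiver puts the threshold at the right end of bin $j$ with probability
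$$\beta=\frac{\frac12-\sum_{i<j}\pi_i}{\pi_j},$$
and at its left end otherwise. The mean weight assigned to the input $-A$ is then $1/2$.

Define
$$Q_\theta(y)=\theta\phi(y+A)+(1-\theta)\phi(y-A),\qquad D_\pm(\theta)=D\big(\mathcal N(\pm A,1)\,\|\,Q_\theta\big).$$
The function $D_+$ is convex and nondecreasing. Also $D_-(\theta)=D_+(1-\theta)$ and $D_\pm(1/2)=C_b$.

Let $i$ be the true bin. In one cycle, its log-odds $\ln[\pi_i/(1-\pi_i)]$ increase by $\ln[\phi(y-u)/Q_\theta(y)]$. Here $\theta$ is the fraction of the weight of the *other* bins that is assigned to $-A$.

If $i>j$, then $E\theta=1/[2(1-\pi_i)]\ge1/2$. The mean increment is $ED_+(\theta)\ge C_b$ by Jensen's inequality. The case $i<j$ is symmetric.

If $i=j$, then $\theta$ is not random, and $\pi_j\beta+(1-\pi_j)\theta=1/2$. Hence $(\beta-\frac12)(D_-(\theta)-D_+(\theta))\ge0$. The mean increment is
$$\beta D_-(\theta)+(1-\beta)D_+(\theta)\ge\tfrac12[D_-(\theta)+D_+(\theta)]\ge C_b .$$

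Each increment is at most $2A|y|$ in absolute value, so the conditional variances are bounded. By Chebyshev's inequality, with probability tending to one the final log-odds are at least $nC_b-\ln N-n^{2/3}>0$. The true bin then has the largest weight, and its midpoint satisfies (2).

Finally, only finitely many thresholds $B$ are used for each $n$. Replacing the comparator by $g(M(x-B))$ changes the joint law of the sample and the observations by at most
$$nA\sum_BE\,\big|g(M(x-B))-\operatorname{sign}(x-B)\big|$$
in total variation. This tends to zero as $M\to\infty$. A sufficiently large finite gain for each $n$ therefore attains the same rate.
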